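# Robust k-means in the spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trimming the farthest points does not make k-means robust in high dimension. Outliers that are no farther out than the inliers can still move a center by an amount that grows with the dimension. The standard remedy in robust estimation is to control the largest eigenvalue of the residual covariance instead of its trace. We study the corresponding clustering problem on worst-case data: discard $z$ points, and split the rest into $k$ clusters so as to minimize the spectral norm of the within-cluster scatter matrix. Earlier methods lose a factor $O(d)$ with outliers and $O(k)$ without them.

We give a polynomial-time $O(\log k/\log\log k)$-approximation that uses $k$ clusters and discards $O(z)$ points, and we prove a matching hardness result. For $z=0$ this determines the approximability of k-means in the spectral norm up to a constant factor. We also show that a little slack removes the dependence on $k$. With $O(k/\epsilon)$ clusters and $(1+\epsilon)z$ outliers, the factor is an absolute constant. With $k$ clusters and $z+\delta n$ outliers, it depends only on $\delta$, and some dependence on $\delta$ is necessary unless P = NP.

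## 1 Introduction

Let $X$ be a multiset of $n$ points in $\mathbb R^d$. A *clustering* is a family of disjoint subsets $T$ of $X$, with means $\mu_T$. The points outside these subsets are *discarded*. The *scatter matrix* of a clustering is
$$\Sigma=\sum_T\sum_{x\in T}(x-\mu_T)(x-\mu_T)^\top .$$
Robust, or trimmed, k-means minimizes $\operatorname{tr}\Sigma$ using at most $k$ clusters and discarding at most $z$ points. Deshpande, Kacham and Pratap [9] showed that $O(k/\delta)$ sampled centers give a constant-factor approximation if $\delta n$ further points are discarded. Their aim was to keep outliers from displacing the centers. They also observed that covariance-based outlier removal, such as PCA, optimizes something different from the clustering that follows it.

**Trimming in high dimension:** Samples from a standard Gaussian lie at distance about $\sqrt d$ from its mean. Place $\beta n$ outliers at one point at distance $\sqrt d/2$. They are not among the farthest points, so trimming keeps them, and they move the mean by about $\beta\sqrt d/2$. The trace hardly registers this, but the top eigenvalue of $\Sigma$ does. This observation underlies high-dimensional robust mean estimation [10, 18].

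**The spectral objective:** We therefore define the *cost* of a clustering to be $\|\Sigma\|$, its k-means cost in the worst direction. We write OPT for the least cost with at most $k$ clusters and at most $z$ discarded points. This makes outlier removal and clustering a single problem.

A small cost certifies the centers with no dependence on $d$. Suppose two clusterings have costs $B$ and $B'$, and give a point $x$ the centers $c(x)$ and $c'(x)$. By the triangle inequality, every unit vector $w$ satisfies
$$\sum_{x\text{ kept by both}}\langle w,c(x)-c'(x)\rangle^2\le(\sqrt B+\sqrt{B'})^2 .$$
In particular, two clusters that share $s$ points have means within $(\sqrt B+\sqrt{B'})/\sqrt s$ of each other. For $z=0$, the cost is the quantity $\|A-C\|^2$ of Kumar and Kannan [17].

Minimizing the trace approximates OPT within $O(d)$. When $z=0$, a preliminary projection improves this to $O(k)$. We ask how much of this loss is necessary.

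## 2 Our results

With $k$ clusters, the right factor is $\Theta(\log k/\log\log k)$. Algorithm 1 attains it (Theorem 1), and under a standard complexity assumption no polynomial-time algorithm does better (Theorem 11). With the kinds of slack allowed in [9], the factor becomes independent of $k$, $d$ and $n$ (Theorem 2). We assume nothing about separation, cluster sizes or the distribution of the data. Table 1 compares these bounds with what follows from earlier work.

| Result | Approximation to $\lVert\Sigma\rVert$ | No. of clusters | No. of points discarded |
|---|---|---|---|
| Theorem 1 | $O(\log k/\log\log k)$ | $k$ | $O(z)$ |
| Theorem 11 (hardness) | $\Omega(\log k/\log\log k)$ | $k$ | holds for $z=0$ |
| Theorem 2(a) | $O(1)$ | $O(k/\epsilon)$ | $(1+\epsilon)z$ |
| Theorem 2(b) | $2^{O(1/\delta^4)}$ | $k$ | $z+\delta n$ |
| [17, 4] | $O(k)$ | $k$ | needs $z=0$ |
| [16, 15] | $O(d)$ | $k$ | $z$ |
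| [9] | $O(d)$ | $O(k/\delta)$ | $z+\delta n$ |

Table 1: Polynomial-time guarantees for the spectral objective. The last three rows are implicit in the cited papers.

## 3 Related work

For the trace objective, Krishnaswamy, Li and Sandeep [16] give a constant factor with exactly $k$ centers and $z$ outliers, and Jiang [15] improves it to $9+\epsilon$. Grunau and Rozhoň [14] give fast algorithms that discard $(1+\epsilon)z$ points. Kumar and Kannan [17] and Awasthi and Sheffet [4] project onto the top $k$ singular directions and then run k-means. To our knowledge, the factor $O(k)$ implied by their analysis is the best previous bound for the spectral objective. Robust algorithms for mixture models, such as [11], recover the components under separation assumptions.

The threshold $\log\ell/\log\log\ell$ is known for clustering $\ell$ groups of clients in one common metric [20, 6]. In our problem each direction induces a different metric, and a point has no single nearest center. Moreover, using a data point as a center can lose a factor $d$, even for $k=1$.

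We use several known tools:

- The relaxation is a variant of that of Peng and Wei [22].
- The potential function follows the barrier method [5, 1], and Lemma 4 is a selection bound of Kashin–Tzafriri type [25].
- Alternately adding and removing centers is familiar from local search [19].
- Lemmas 6 and 7 draw on partitioning into expanders [21] and on local diffusion [3].
- The outer loop is the round-or-cut method [2, 7].
- The lower bound passes through congestion minimization as in [6], with cliques as resources as in [8].

The main new ingredients are Lemma 5, the dichotomy in Lemma 7, the inequality of Lemma 8, and the geometric gadget of Section 5.

**Algorithm 1** Spectral robust k-means

```
Input: points X, integers k and z. Scale so that OPT <= 1.
Reduce the dimension to O(k) using Theorem 2(a).
Run the ellipsoid method. For each queried matrix W:
    if W is not in the relaxation K, cut it off and continue
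    compute cores and a soft clustering from W          (Lemma 7)
    solve the deletion program (4)
    if W violates inequality (5), cut it off and continue
    round, delete cores until k clusters remain, stop   (Lemma 10)
```

## 4 Analysis

**Notation:** We write $v^{\otimes2}=vv^\top$, $\langle M,Q\rangle=\operatorname{tr}(MQ)$ and $|v|_M^2=v^\top Mv$. We also write $W(S,S')=\sum_{x\in S,x'\in S'}W_{xx'}$ and $y(S)=\sum_{i\in S}y_i$. The scatter of a single set $T$ is $\Sigma(T)$. Put $L=\ln\bar k/\ln\ln\bar k$, where $\bar k=\max(k,16)$. As is customary, we treat eigenvector computations and semidefinite programs as exact.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, with high probability, returns at most $k$ clusters, discards $O(z)$ points, and has cost $O(L)\cdot\mathrm{OPT}$. In particular, it discards nothing when $z=0$.*

**Theorem 2.** *For $0<\epsilon,\delta\le1$, each of the following can be found in deterministic polynomial time.*

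*(a) A clustering with $O(k/\epsilon)$ clusters and at most $(1+\epsilon)z$ discarded points, whose cost is at most an absolute constant times OPT.*

*(b) A clustering with at most $k$ clusters and at most $z+\delta n$ discarded points, whose cost is $2^{O(1/\delta^4)}\cdot\mathrm{OPT}$.*

**Remark 1.** The constants hidden in Theorem 1, including the one in $O(z)$, are very large. The theorem identifies the approximation threshold, and we do not propose it as a practical method.

We use two elementary facts.

**(F1)** For every $c$, we have $\sum_{x\in T}(x-c)^{\otimes2}=\Sigma(T)+|T|(\mu_T-c)^{\otimes2}$. Hence arbitrary centers overestimate the scatter, and deleting points does not increase it. Merging $T$ and $T'$ adds at most $\min(|T|,|T'|)(\mu_T-\mu_{T'})^{\otimes2}$.

**(F2)** The cost of a fixed clustering is $\|\Pi A\|^2$, where $A$ has the points as rows and $\Pi$ is an orthogonal projection. Project the points onto a subspace, and suppose the residual matrix has squared norm at most $B$. Then no cost increases, and the square root of each cost drops by at most $\sqrt B$. This applies when the points kept by a clustering of cost $B$ are projected onto the span of its means.

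If $\mathrm{OPT}=0$, we keep the $k$ most frequent locations. Otherwise OPT lies between half the least nonzero squared distance and $n\operatorname{diam}(X)^2$. We try all powers of 4 in this range and return the best admissible output. So we may assume $1/4<\mathrm{OPT}\le1$.

Call a clustering *good* if it has at most $k$ clusters, at most $z$ discarded points, and cost at most 1. We identify it with the matrix $P$ that has $P_{xx'}=1/|T|$ when $x,x'$ lie in the same cluster $T$, and is zero elsewhere. Let $\mathcal K$ be the set of symmetric nonnegative matrices $W$, with row sums $\omega_x$, that satisfy
$$\omega_x\le1,\qquad \sum_x\omega_x\ge n-z,\qquad W_{xi}\le W_{ii},\qquad \operatorname{tr}W\le k,$$
$$\sum_{x,i}W_{xi}(x-i)^{\otimes2}\preceq2I,\qquad W_{xi}=0\ \text{ if }\|x-i\|^2>2 .$$
Every good $P$ lies in $\mathcal K$. Indeed, the matrix sum equals $2\Sigma$, and two points $x,i$ of one cluster already have scatter $(x-i)^{\otimes2}/2$.

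### 4.1 A potential function

For parameters $D,u_0>0$ and a $d\times d$ matrix $\Sigma\succeq0$, define
$$\Phi(\Sigma)=\min\{D\ln u-\ln\det(I-\Sigma/u)\ :\ u\ge u_0,\ u>\|\Sigma\|\}.$$
Let $u$ be the minimizer and let $M=(uI-\Sigma)^{-1}$. Clearly $\Phi(\Sigma)\ge D\ln\|\Sigma\|$.

**Lemma 3.** *(i) We have $\langle M,\Sigma\rangle\le D$, with equality if $\|\Sigma\|>u_0$. Also $uM=I+\Sigma M$, so $\operatorname{tr}M\le(d+D)/u_0$.*

*(ii) Let $0\preceq\Sigma'\preceq\Sigma+\Delta_+-\Delta_-$ with $\Delta_\pm\succeq0$, and put $b_\pm=\langle M,\Delta_\pm\rangle$. If $b_+<1$, then*
$$\Phi(\Sigma')\le\Phi(\Sigma)-\ln\big((1-b_+)(1+b_-)\big).$$

*Proof.* The derivative in $u$ is $(D-\langle M,\Sigma\rangle)/u$, which gives (i). For (ii), keep the same $u$ and put $A_\pm=M^{1/2}\Delta_\pm M^{1/2}$. Then $M^{1/2}(uI-\Sigma')M^{1/2}\succeq I-A_++A_-\succ0$. The determinant of the right side is
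$$\det(I-A_+)\det\big(I+(I-A_+)^{-1}A_-\big)\ge(1-b_+)(1+b_-).\qquad\square$$

**Lemma 4.** *Let $Q_j\succeq0$ have traces at most $B$. Let weights $\omega_j\in[0,1/2]$ have sum $m$ and satisfy $\sum_j\omega_jQ_j\preceq BI$. In polynomial time we can choose $\lceil m\rceil$ distinct indices whose matrices sum to at most $20B\,I$.*

*Proof.* The case $m\le1$ is trivial. Otherwise take $D=\lceil m\rceil\le2m$ and $u_0=10B$, and let $\Sigma$ be the sum chosen so far. The unchosen indices have weight at least $m/2$, and $\sum_j\omega_j\langle\Sigma M,Q_j\rangle\le BD$. So some unchosen $j$ has $\langle\Sigma M,Q_j\rangle\le4B$, and hence $\langle M,Q_j\rangle\le5B/u\le1/2$. Choosing it raises $\Phi$ by at most $\ln2$. After $D$ choices, $\Phi\le D\ln(20B)$. □

### 4.2 Constant factors

A *$(\kappa,B)$-fractional solution* for $V\subseteq X$ consists of nonnegative numbers $q_{vi}\le y_i$, for $v\in V$ and $i\in X$, such that
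$$\sum_iq_{vi}=1,\qquad y(X)\le\kappa,\qquad E:=\sum_{v,i}q_{vi}(v-i)^{\otimes2}\preceq BI .$$

**Lemma 5.** *Given a $(\kappa,B)$-fractional solution with $B>0$, we can partition $V$ in polynomial time into at most $3000\kappa$ clusters of cost at most $30B$.*

*Proof.* Assume $V\neq\emptyset$, so that $\kappa\ge1$. We first reduce the dimension. Put $G_{vv'}=\sum_iq_{vi}q_{v'i}/\sum_wq_{wi}$, omitting unused $i$. This matrix is stochastic and positive semidefinite, and $\operatorname{tr}G\le\kappa$. Let $A$ have the points of $V$ as rows. Then $A^\top(I-G)A$ is $E$ with each $i$ replaced by the weighted mean of its clients, so it is at most $BI$.

Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue above $1/2$. Its rank is at most $2\kappa$, and $I-\Pi\preceq2(I-G)$. Project all points onto the row space of $\Pi A$. The residual on $V$ has squared norm at most $\|(I-\Pi)A\|^2\le2B$. Since $(4+\sqrt2)^2<30$, by (F2) it suffices to reach cost $16B$ in dimension $d\le2\kappa$.

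Take $D=2\kappa$, $u_0=16B$ and $K=\lceil2000\kappa\rceil$. Start with one cluster. While $\|\Sigma\|>16B$, *split* if there are fewer than $K$ clusters, and *merge* otherwise. At each step, Lemma 3 gives $\langle M,\Sigma\rangle=2\kappa$ and $\langle M,E\rangle\le B\operatorname{tr}M\le\kappa/4$.

*Split.* Let $r_v$ be the squared $M$-distance from $v$ to its cluster mean. If some $r_v\ge1/2$, make $v$ a singleton. Otherwise, note that
$$\sum_iy_i\sum_v\big(r_v-4|v-i|_M^2\big)_+\ \ge\ \sum_{v,i}q_{vi}\big(r_v-4|v-i|_M^2\big)\ \ge\ \kappa .$$
So for some $i$, the points with $r_v\ge4|v-i|_M^2$ have $\sum r_v\ge1$. Take a subset of them with $\sum r_v\in[1/2,1]$ as a new cluster. Using $i$ as its center, Lemma 3(ii) applies with $b_-\in[1/2,1]$ and $b_+\le b_-/4$. In both cases $\Phi$ falls by at least $\ln(21/16)$.

*Merge.* For a cluster $T$, let $e_T=|T|^{-1}\sum_{v\in T}\sum_iq_{vi}|\mu_T-i|_M^2$. Then
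$$\sum_T|T|e_T\le2\langle M,\Sigma+E\rangle\le6\kappa .$$
So at least $K/2$ clusters have $|T|e_T\le12\kappa/K$. By Markov's inequality, the ball $\{i:|\mu_T-i|_M^2\le2e_T\}$ has $y$-mass at least $1/2$. As $K/2>2\kappa$, two of these clusters $T,T'$ have intersecting balls. Merging them has
$$b_+\le8\min(|T|,|T'|)\max(e_T,e_{T'})\le96\kappa/K<1/20 .$$
Thus $\Phi$ rises by at most $\ln(20/19)$.

No two merges are consecutive, so $\Phi$ falls by a constant every two steps. Initially $\Phi\le D\ln(4\|\Sigma(V)\|)$. The process therefore stops after $O(\kappa\log(2+\|\Sigma(V)\|/B))$ steps. □

*Proof of Theorem 2(a).* Find $W\in\mathcal K$. For each $v$ with $\omega_v\ge\epsilon/2$, put $q_{vi}=W_{vi}/\omega_v\le2W_{ii}/\epsilon$ and $Q_v=\sum_iq_{vi}(v-i)^{\otimes2}$. Then $\operatorname{tr}Q_v\le2$ and $\sum_v\omega_vQ_v\preceq2I$.

Keep every point with $\omega_v>1/2$, and apply Lemma 4 to those with $\epsilon/2\le\omega_v\le1/2$. The number of kept points is at least
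$$\sum_{\omega_v\ge\epsilon/2}\omega_v\ \ge\ n-z-\epsilon\sum_v(1-\omega_v)\ \ge\ n-(1+\epsilon)z .$$
They have a $(2k/\epsilon,44)$-fractional solution, and Lemma 5 finishes the proof. □

*Proof of Theorem 2(b).* Fix a good clustering, with scatter $\Sigma^*$, and call its points inliers. Repeat the following while possible. Solve the relaxation on the points not yet collected, with $\sum\omega_x\ge\delta n$ in place of $\sum\omega_x\ge n-z$, and collect the points with $\omega_x\ge\delta/2$.

Each round collects at least $\delta n/2$ points, and at the end fewer than $\delta n$ inliers are uncollected. Summing over the at most $2/\delta$ rounds, the collected points have a $(4k/\delta^2,8/\delta^2)$-fractional solution. Lemma 5 partitions them into $K=O(k/\delta^2)$ clusters of cost $O(1/\delta^2)$. By (F2) we may assume $d\le K$. Let $\Sigma_0$ be the scatter of this partition.

Take $D=\delta^2k/32$ and $u_0=\max(2\|\Sigma_0\|,1+d/D)$, so that $\langle M,\Sigma+\Sigma^*\rangle\le2D$. We merge clusters until the $k$ largest hold at least $n-z-3\delta n$ points.

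Suppose they do not yet. Call a cluster *hit* if at least a $\delta$ fraction of its points are inliers. The hit clusters hold at least $n-z-2\delta n$ points. All but the $k$ largest of them have size at most $n/k$, so there are more than $k+\delta k$ hit clusters.

Map each hit cluster $T$ to its $M$-nearest center of the good clustering, at squared distance $e_T$. Averaging over the inliers of $T$ gives
$$\sum_T|T|e_T\le(2/\delta)\langle M,\Sigma+\Sigma^*\rangle\le4D/\delta .$$
For each of these centers, call the nearest cluster mapped to it its representative. More than $\delta k$ hit clusters are not representatives. One of them can be merged with its representative with $b_+\le4|T|e_T\le16D/(\delta^2k)=1/2$.

Initially $\Phi\le D\ln u_0+d\ln2$, and there are at most $K$ merges. So the final cost is at most $u_02^{(d+K)/D}=2^{O(1/\delta^4)}$. Keep the $k$ largest clusters, and replace $\delta$ by $\delta/3$. □

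### 4.3 Cores

To reach exactly $k$ clusters we must absorb the factor 3000 in Lemma 5. We view $W$ as a random walk, which dies with the probability missing from each row. Where the walk spreads out, a fractional solution can be thinned by a large constant. Where it does not, we will find an almost closed set that forms a single cluster.

Fix $\eta=1/2000$ and $C=48000$.

**Lemma 6.** *There are absolute constants $t$ and $\gamma>0$ with the following property. Let $W'$ be symmetric and nonnegative, with row sums at most 1 and $W'_{xi}\le y_i$. Let $y(F)\le C$. Suppose that from some starting point, the $W'$-walk lies in $F$ at all times $1,\dots,t$ with probability above $1/4$. Then in polynomial time we can find a nonempty $a\subseteq F$ with*
$$W'(a,a)\ge(1-\eta)|a|,\qquad \Sigma(a)\preceq\gamma^{-2}\sum_{x,i\in a}W'_{xi}(x-i)^{\otimes2}.\tag{1}$$

*Proof.* Start with $S=F$, and repeatedly remove a point $v$ with $W'(v,S)<1-\eta/2$.

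Suppose all points are removed, in the order $v_1,v_2,\dots$. Give $v_j$ the height $y(\{v_1,\dots,v_{j-1}\})\in[0,C]$. From $v_j$, the walk dies, leaves $F$, or moves to an earlier point with probability above $\eta/2$. The earlier points less than $\eta/4$ below $v_j$ have $y$-mass below $\eta/4$. So with probability at least $\eta/4$, the walk dies, leaves $F$, or descends by at least $\eta/4$.

Hence in any $h=\lfloor4C/\eta\rfloor+1$ steps it fails to stay in $F$ with probability at least $(\eta/4)^h$. For a large enough constant $t$, this contradicts the hypothesis. So a nonempty $S$ remains. By symmetry of $W'$, the values $y_i$ are positive on $S$.

Choose $\phi\in(0,1)$ so small that $\psi=(1-\eta/2)C^{-\phi}$ satisfies $\psi^{1/(1-\phi)}\ge1-\eta$. Put $\gamma=(1-2^{-\phi})/4$. We shrink $S$ while maintaining the invariant
$$W'(S,S)\ge\psi\,y(S)^\phi\,|S|,$$
which holds initially. Since $W'(S,S)\le y(S)|S|$, the invariant implies $y(S)^{1-\phi}\ge\psi$. Therefore $\psi y(S)^\phi\ge1-\eta$, which gives the first part of (1).

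Consider a cut $S=S_1\cup S_2$ with $y(S_1)\le y(S)/2$. If neither side satisfies the invariant, then
$$2W'(S_1,S_2)>\psi y(S)^\phi(1-2^{-\phi})|S_1|\ge2\gamma|S_1| .$$
So any cut of weight below $\gamma\min(|S_1|,|S_2|)$ lets us pass to one of its sides.

Let $\lambda_2$ be the second Laplacian eigenvalue of $W'$ on $S$. By Cheeger's inequality, a spectral sweep finds a cut of weight at most $\sqrt{2\lambda_2}\min(|S_1|,|S_2|)$. We can thus continue until $|S|=1$ or $\lambda_2\ge\gamma^2/2$. Applying this spectral gap to the functions $x\mapsto\langle w,x\rangle$ gives the second part of (1). □

Given $W\in\mathcal K$, a *core* is a nonempty set that satisfies (1) with $W$ in place of $W'$. Let $\mathcal A$ be a family of disjoint cores, with union $Z$. The following linear program measures how many clusters are spent away from the cores:
$$g(W)=\min\big\{y(X):\ W'\text{ symmetric},\ 0\le W'\le W,\ W'_{xi}\le y_i,\ W'(x,X)\ge W(x,X)-2W(x,Z)\big\}.\tag{2}$$
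For fixed $Z$, the function $g$ is convex and piecewise linear on symmetric nonnegative matrices.

**Lemma 7.** *Given $W\in\mathcal K$, we can compute in polynomial time a family $\mathcal A$ of disjoint cores, a set of labels $\mathcal J\supseteq\mathcal A$ with centers $c_b$, and for each point $x$ a distribution $(\pi_b(x))_b$ on $\mathcal J\cup\{\bot\}$, such that:*

1. *$\pi_a(x)=1$ for $x\in a\in\mathcal A$, and $\pi_\bot$ is the indicator of a set of $O(z)$ points;*
2. *$\sum_x\sum_{b\in\mathcal J}\pi_b(x)(x-c_b)^{\otimes2}\preceq O(1)I$, and $\|x-c_b\|=O(1)$ whenever $b\in\mathcal J$ and $\pi_b(x)>0$;*
3. *$|\mathcal J|\le|\mathcal A|+g(W)/4$.*

*Proof.* Let $N=\sum_{s=0}^tW^s$. Its row and column sums are at most $t+1$, and $N_{xi}>0$ implies $\|x-i\|\le t\sqrt2$. Along a walk we have $(x_0-x_s)^{\otimes2}\preceq s\sum_j(x_{j-1}-x_j)^{\otimes2}$. Since $W$ is doubly substochastic, this gives
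$$\sum_{x,i}N_{xi}(x-i)^{\otimes2}\preceq2t^3I.\tag{3}$$

Start with $\mathcal A=\emptyset$, and let $(W',y)$ be optimal in (2). Classify each $x\notin Z$:

- $x$ is *lost* if $\sum_iN_{xi}(1-\omega_i)\ge1/8$;
- otherwise, $x$ is *absorbed* if $N(x,Z)\ge1/8$;
- otherwise, $x$ is *free*.

For each free $x$ separately, put one unit of mass at $x$ and let it take $t$ steps of $W'$. Mass that dies or enters $Z$ vanishes. Each $i\notin Z$ retains arriving mass until it holds $y_i/C$, and lets the rest move on.

A step from $i$ loses at most a fraction $(1-\omega_i)+3W(i,Z)$. As $x$ is free, less than $1/8+3/8=1/2$ of the mass vanishes in total.

Suppose less than $1/4$ is retained. Then more than $1/4$ is still moving after $t$ steps. All of it has stayed in the set $F$ of points outside $Z$ that are filled to capacity, and $y(F)\le C$. Lemma 6 gives a new core disjoint from $Z$. We add it to $\mathcal A$, solve (2) again, and reclassify the points. This happens at most $n$ times.

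In the end, at least $1/4$ is retained for every free $x$. Normalizing the retained mass gives $q_{xi}\le\min(4y_i/C,\,4N_{xi})$. By (3), this is a $(4g(W)/C,\,8t^3)$-fractional solution for the free points. Lemma 5 partitions them into at most $g(W)/4$ clusters of cost $O(1)$.

Let $\mathcal J$ consist of these clusters and the cores, with their means as centers. Their points receive their own labels. Lost points receive $\bot$, and there are at most $8(t+1)z$ of them. An absorbed point $x$ receives $\pi_a(x)=N(x,a)/N(x,Z)\le8N(x,a)$.

By (1) and disjointness, $\sum_a\Sigma(a)\preceq2\gamma^{-2}I$. The absorbed points contribute at most
$$16\sum_{a}\sum_{i\in a}\sum_xN_{xi}\big[(x-i)^{\otimes2}+(i-c_a)^{\otimes2}\big]\preceq O(1)I .$$
Finally, a point of a set with scatter $O(1)I$ is within $O(1)$ of its mean. An absorbed point is within $t\sqrt2$ of every core it uses. This proves the distance bound. □

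### 4.4 Deleting cores

It may still be that $|\mathcal J|>k$. We show that then either many cores can be deleted, or $W$ can be separated from all good clusterings.

Let $m_a=\sum_x\pi_a(x)$. For $a\in\mathcal A$ and $b\in\mathcal J\cup\{\bot\}$ with $b\ne a$, a variable $f_{ab}\ge0$ denotes the share of label $a$ that is sent to $b$. Write
$$\rho_a=\sum_bf_{ab},\qquad R_a=m_a\sum_{b\ne\bot}f_{ab}(c_a-c_b)^{\otimes2}.$$
Let $\Gamma$ be a sufficiently large absolute constant. The *deletion program* is
$$\max\sum_a\rho_a\quad\text{s.t.}\quad\rho_a\le1,\quad R_a\preceq\Gamma\rho_aI,\quad\sum_aR_a\preceq200\Gamma I,\quad\sum_am_af_{a\bot}\le200\Gamma z,\tag{4}$$
with $f_{ab}=0$ whenever $\|c_a-c_b\|^2>\Gamma$.

Fix an optimal solution $f$, of value $\Lambda$. Define
$$U=\{a:\rho_a>1/2\},\qquad H=\{a\notin U:|a|<0.8\,m_a\},\qquad \ell_a(P)=1-P(a,a)/|a| .$$

**Lemma 8.** *Every good clustering $P$ satisfies*
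$$|\mathcal A|+\frac{g(P)}4-k\ \le\ 10\sum_{a\in U}\ell_a(P)+\sum_{a\in H}\Big(10\ell_a(P)-\frac12\Big)+\frac{3\Lambda}{200}.\tag{5}$$
*If $W$ also satisfies (5), then $|\mathcal J|-k\le\Lambda/40$.*

*Proof.* Fix $P$. Call a core $a$ *removable* if
$$\pi_a^\top P\pi_a=\sum_T\pi_a(T)^2/|T|\le0.95\,m_a .$$

*Step 1: at most $\Lambda/100$ removable cores lie outside $U$.* For a removable $a$, put
$$F_{ab}=\pi_a^\top P\pi_b\quad(b\in\mathcal J,\ b\neq a),\qquad F_{a\bot}=\pi_a^\top P\pi_\bot+\pi_a^\top(\mathbf 1-P\mathbf 1).$$
These numbers sum to $m_a-\pi_a^\top P\pi_a\ge m_a/20$. Normalize them to a distribution $f^P_a$, so that $m_af^P_{ab}\le20F_{ab}$.

Write $c_a-c_b=(c_a-x)+(x-x')+(x'-c_b)$. By Lemma 7 and $P\in\mathcal K$, we obtain
$$\sum_{a}\sum_{b\ne\bot}F_{ab}(c_a-c_b)^{\otimes2}\preceq O(1)I,\qquad\sum_aF_{a\bot}=O(z),$$
and $\|c_a-c_b\|=O(1)$ whenever $F_{ab}>0$. We choose $\Gamma$ so that $f^P$ satisfies (4) even with $200\Gamma$ replaced by $\Gamma$.

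Restrict $f^P$ to the removable cores outside $U$. Then $\frac{199}{200}f+\frac12f^P$ is feasible, and the optimality of $f$ gives the claim.

*Step 2: counting the clusters of $P$.* Suppose $P$ has $k'\le k$ clusters. Let $\nu_a$ be the number of clusters $T$ with $\pi_a(T)>|T|/2$. Let $\alpha_a=1$ if some $T$ has $|T\cap a|>|T|/2$, and $\alpha_a=0$ otherwise. Then $\alpha_a\le\nu_a$ and $\sum_a\nu_a\le k'$.

Restricting $P$ to the clusters with $|T\cap Z|\le|T|/2$ gives a feasible solution of (2). Hence $g(P)\le k'-\sum_a\alpha_a$, and
$$|\mathcal A|+\frac{g(P)}4-k\le\sum_ae_a,\qquad\text{where }e_a=1-\tfrac34\nu_a-\tfrac14\alpha_a\le1 .$$

*Step 3: bounding $e_a$.* We make four observations.

(i) *If $\ell_a(P)\le0.1$, then $e_a\le0$.* Since $P(a,a)=\sum_T|T\cap a|^2/|T|$, some cluster $T_0$ has $|T_0\cap a|\ge0.9|T_0|$. So $\alpha_a=1$.

(ii) *If $a$ is not removable, then $e_a\le1/4$.* Indeed, $\nu_a=0$ would give $\pi_a^\top P\pi_a\le m_a/2$.

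(iii) *If $a$ is not removable and $|a|\ge0.8m_a$, then $e_a\le0$.* Indeed, $\alpha_a=0$ would give
$$\pi_a^\top P\pi_a\le P(a,a)+2(m_a-|a|)\le0.9m_a .$$

(iv) *If $a$ is not removable, $|a|<0.8m_a$ and $\ell_a(P)\le0.1$, then $e_a\le-1/2$.* The cluster $T_0$ from (i) has $\pi_a(T_0)\le|T_0|\le|a|/0.9<\frac89m_a$. If $\nu_a=1$, then
$$\pi_a^\top P\pi_a\le\pi_a(T_0)+\tfrac12\big(m_a-\pi_a(T_0)\big)<\tfrac{17}{18}m_a ,$$
which makes $a$ removable. So $\nu_a\ge2$.

Let $r_a$ be 1 if $a$ is removable and 0 otherwise. The observations give
$$e_a\le\begin{cases}10\ell_a(P)&a\in U,\\[2pt] 10\ell_a(P)-\frac12+\frac32r_a&a\in H,\\[2pt] r_a&\text{otherwise.}\end{cases}$$
Summing these bounds and using Step 1 proves (5).

Finally, $\ell_a(W)\le\eta$ for every core, and $|U|\le2\Lambda$. So at $W$, the right side of (5) is at most $20\eta\Lambda+3\Lambda/200=\Lambda/40$. The left side is at least $|\mathcal J|-k$ by Lemma 7. □

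For the rounding we use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, together with the following bound.

**Theorem 9** (Matrix Chernoff bound [24]). *Let $Y_j\succeq0$ be independent $d\times d$ matrices with $\|Y_j\|\le R$ and $\|\sum_j\mathsf E Y_j\|\le\mu$. For $\tau\ge e\mu$,*
$$\Pr\Big(\Big\|\sum_jY_j\Big\|\ge\tau\Big)\le d\,(e\mu/\tau)^{\tau/R}.$$

**Lemma 10.** *Suppose $d=O(k)$ and $|\mathcal J|-k\le\Lambda/40$. In polynomial time, with probability at least $1/50$, we can find at most $k$ clusters of cost $O(L)$ that discard $O(z)$ points.*

*Proof.* Each point draws a label from $\pi$ independently, and those with label $\bot$ are discarded. By Lemma 7 and Theorem 9, with probability at least $0.99$ the scatter about the centers $c_b$ has norm $O(L)$. If $|\mathcal J|\le k$, we are done.

Otherwise, mark each core independently with probability $1/4$. Call a core $a$ with $\rho_a>0$ *eligible* if all of the following hold:

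- $a$ is marked;
- at least half of $f_a$ goes to unmarked labels, counting $\bot$ as unmarked;
- the number $\tilde m_a$ of points labelled $a$ is at most $4m_a$.

By independence and Markov's inequality, this has probability at least $\frac14\cdot\frac12\cdot\frac34=\frac3{32}$. So with probability at least $1/32$, the eligible cores have $\sum\rho_a\ge\Lambda/16$. Assume that this event and the first one both occur.

We delete $|\mathcal J|-k$ eligible cores, one at a time. Those that remain always have $\sum\rho_a\ge\Lambda/32$. Let $S$ be the sum of $(c_a-c_b)^{\otimes2}$ over all points moved so far from a label $a$ to a label $b$. Put $M=e^{\theta S}$, where $\theta>0$ is chosen below. Averaging in (4), some remaining eligible core $a$ has
$$\langle M,R_a/\rho_a\rangle=O(\operatorname{tr}M/\Lambda),\qquad m_af_{a\bot}/\rho_a=O(z/\Lambda).$$

If $f_{a\bot}\ge\rho_a/4$, then $\tilde m_a=O(z/\Lambda)$, and we discard the points labelled $a$.

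Otherwise, condition $f_a/\rho_a$ on the unmarked labels other than $\bot$. Condition further on $|c_a-c_b|_M^2$ being at most twice its conditional mean. This gives a distribution $p\le8f_a/\rho_a$ with
$$\tilde m_a\sum_bp_b(c_a-c_b)^{\otimes2}\preceq32\Gamma I .$$
Every $b$ in its support has $\|c_a-c_b\|^2\le\Gamma$ and $\tilde m_a|c_a-c_b|_M^2=O(\operatorname{tr}M/\Lambda)$.

Apply Lemma 4 to $2\tilde m_a$ copies of each such $(c_a-c_b)^{\otimes2}$, each with weight $p_b/2$. It returns $\tilde m_a$ destinations, and we send one point labelled $a$ to each. The resulting increment $\Delta$ of $S$ satisfies $\|\Delta\|\le\Gamma':=640\Gamma$ and $\langle M,\Delta\rangle=O(\operatorname{tr}M/\Lambda)$.

Since $e^{\theta\Delta}\preceq I+e^{\theta\Gamma'}\Delta/\Gamma'$, the Golden–Thompson inequality gives
$$\operatorname{tr}e^{\theta(S+\Delta)}\le\big(1+O(e^{\theta\Gamma'}/\Lambda)\big)\operatorname{tr}e^{\theta S}.$$
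After at most $\Lambda/40$ deletions, $\theta\|S\|\le\ln d+O(e^{\theta\Gamma'})$. Taking $\theta=(\ln\ln\bar k)/\Gamma'$ gives $\|S\|=O(L)$.

Destinations are unmarked and so are never deleted. Hence at most $k$ labels remain. The deletions discard $O(z)$ points in total. The cost is $O(L)$ by (F1) and the inequality $(x-c_b)^{\otimes2}\preceq2(x-c_a)^{\otimes2}+2(c_a-c_b)^{\otimes2}$. □

*Proof of Theorem 1.* Apply Theorem 2(a) with $\epsilon=1$, and project the kept points onto the span of the cluster means. This discards at most $2z$ points. By (F1) and (F2), the new instance still has a good clustering, and it suffices to solve it. So assume $d=O(k)$.

The convex hull of the good clusterings is a nonempty polytope whose vertices have polynomial bit size. Run the ellipsoid method to find a point in it [13, Chapter 6]. Consider a queried matrix $W$.

If $W\notin\mathcal K$, a violated constraint separates it from the polytope. Otherwise, apply Lemma 7, solve (4), and test (5) at $W$. If (5) fails, an optimal dual solution of (2) gives a linear lower bound on $g$ that is tight at $W$. Substituting it into (5) gives a linear inequality that holds for every good $P$ and fails for $W$.

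The method cannot conclude that the polytope is empty. So after polynomially many queries, some $W\in\mathcal K$ satisfies (5). Lemmas 8 and 10 then give the required clustering, and repeating the rounding boosts the success probability. □

## 5 Hardness of approximation

**Theorem 11.** *Let $z=0$. There is a constant $c>0$ such that no randomized polynomial-time algorithm finds $k$ clusters of cost at most $cL\cdot\mathrm{OPT}$ for all large $k$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(s^{O(\log\log s)})$. Moreover, for every constant $F$ there is a $\delta>0$ such that finding $k$ clusters of cost at most $F\cdot\mathrm{OPT}$ is NP-hard, even if $\delta n$ points may be discarded.*

*Proof.* We use the following standard consequence of the PCP theorem and parallel repetition [23, 12]. For $r\ge2$, a 3SAT formula of size $s$ can be mapped in time $s^{O(\log r)}$ to a projection game on a simple biregular bipartite graph, with degrees and alphabet sizes $r^{O(1)}$. The game has value 1 if the formula is satisfiable, and value below $1/(2r^2)$ otherwise.

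*Items and resources.* Suppose there are $m$ left vertices. An *item* is a left vertex together with a label. Two distinct items *conflict* if they have the same vertex, or if they project to different labels at a common neighbor. A *resource* is a set of $r$ pairwise conflicting items. Each item lies in $r^{O(r)}$ resources.

If the formula is satisfiable, there are $m$ items of which no two share a resource. If it is not, every set of at least $m/2$ items contains a resource. To see this, consider such a set that contains none. It labels at least $m/(2r)$ left vertices, and each right vertex sees fewer than $r$ projected labels. Choosing one of these labels at random satisfies a $1/(2r^2)$ fraction of the edges in expectation, a contradiction.

*The point set.* Let $h=r^{O(r)}$ be a power of 4 that bounds the number of resources per item. For an item $g$, give the resources $e\ni g$ distinct columns $(\sigma^g_{je})_{j\le h}$ of an $h\times h$ Hadamard matrix. Take orthonormal vectors $\mathbf u_e$ and $\mathbf w_{gj}$, and put
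$$v_{gj}=\mathbf w_{gj}+h^{-1/2}\sum_{e\ni g}\sigma^g_{je}\mathbf u_e\qquad(1\le j\le h).$$
Place points $p_g$ at spacing $10r$ along one further axis. The *gadget* of $g$ consists of $h$ copies of $p_g$ and $4rh^2$ copies of each *anchor* $p_g+v_{gj}$. If there are $N$ items, set $k=N(h+1)-m$.

*Completeness.* Put a center at every anchor, and at every $p_g$ except those of the $m$ chosen items. For a chosen $g$, send one copy of $p_g$ to each of its anchors. The matrix with rows $v_{gj}$ consists of an identity block and a block with orthonormal columns, so its squared norm is at most 2. Different chosen items use disjoint coordinates. Hence $\mathrm{OPT}\le2$.

*Soundness.* Let the formula be unsatisfiable. Suppose a clustering with at most $k$ clusters has cost at most $r/5$ and discards at most $m/(2h+2)$ points. No cluster meets two gadgets. Call a gadget *closed* if it has no discarded point and at most $h$ clusters.

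In a closed gadget, each anchor has at least $4rh$ copies in one cluster. The mean of that cluster is therefore within $1/(2\sqrt h)$ of the anchor. Anchors are at least $\sqrt2$ apart, so the gadget has exactly $h$ clusters, all of this form. Each copy of $p_g$ thus differs from its cluster mean by at least $1/(2\sqrt h)$ in direction $\mathbf u_e$, for every $e\ni g$. So the gadget contributes at least $1/4$ to $\mathbf u_e^\top\Sigma\mathbf u_e$.

Counting clusters gives
$$k\ge(h+1)\Big(N-\frac m{2h+2}\Big)-\#\{\text{closed gadgets}\},$$
so at least $m/2$ gadgets are closed. Their items contain a resource $e$. Then $\mathbf u_e^\top\Sigma\mathbf u_e\ge r/4$, a contradiction.

*Parameters.* The gap is $r/10$, and the instance has size $s^{O(\log r)}r^{O(r)}$. For $r=\lceil\log s\rceil$, the size is $s^{O(\log\log s)}$ and $\log k=O(r\log r)$, so $r=\Omega(L)$. For the constant $r=\lceil10F\rceil$, we have $n=O(m)$, so $m/(2h+2)\ge\delta n$ for a constant $\delta>0$. □

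## 6 Conclusion and open questions

We have shown that k-means can be approximated in all directions at once, on arbitrary data and in the presence of outliers. With $k$ clusters and no outliers, the best polynomial-time factor is $\Theta(\log k/\log\log k)$ under the assumption of Theorem 11. Trimming a small constant fraction of the points makes the factor constant. The main feature of [9], a factor that does not depend on the slack, carries over when extra clusters are allowed. With exactly $k$ clusters it does not, unless P = NP.

Three questions remain.

1. Can Theorem 1 be proved with $(1+\epsilon)z$ discarded points?
2. What is the true dependence on $\delta$ in Theorem 2(b)?
3. Is there a fast seeding with these guarantees? Our algorithms solve semidefinite programs. The split and merge steps of Lemma 5, however, use only the metric $M$, which suggests trying $D^2$-sampling in that metric.

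## References

[1] Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

[2] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *FOCS*, 2014.

[3] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

[4] P. Awasthi and O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX*, 2012.

[5] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *STOC*, 2009.

[6] S. Bhattacharya, P. Chalermsook, K. Mehlhorn, and A. Neumann. New approximability results for the robust k-median problem. *SWAT*, 2014.

[7] D. Chakrabarty and M. Negahbani. Generalized center problems with outliers. *ICALP*, 2018.

[8] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 33(4), 2004.

[9] A. Deshpande, P. Kacham, and R. Pratap. Robust k-means++. *UAI*, 2020.

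[10] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[11] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. *STOC*, 2022.

[12] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] C. Grunau and V. Rozhoň. Adapting k-means algorithms for outliers. *ICML*, 2022.

[15] T. Jiang. A combinatorial (9+ε)-approximation for k-means with outliers. arXiv:2612.26117, 2026.

[16] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. *STOC*, 2018.

[17] A. Kumar and R. Kannan. Clustering with spectral norm and the k-means algorithm. *FOCS*, 2010.

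[18] K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[19] S. Lattanzi and C. Sohler. A better k-means++ algorithm via local search. *ICML*, 2019.

[20] Y. Makarychev and A. Vakilian. Approximation algorithms for socially fair clustering. *COLT*, 2021.

[21] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. *SODA*, 2014.

[22] J. Peng and Y. Wei. Approximating k-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18(1), 2007.

[23] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[24] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[25] P. Youssef. A note on column subset selection. *Int. Math. Res. Not.*, 2014.
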